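# Exact Learning Rates for Kernel Partial Least Squares Stopped by Its Own Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel partial least squares (KPLS) is a conjugate gradient iteration, and such an iteration is usually terminated when its residual falls below a tolerance. The analysis of Lin and Zhou monitors instead the residual of the kernel minimal residual method. We compute what is lost without this detour. For bounded outputs, regularity $r\ge1/2$ and effective dimension exponent $0<s<1$, we determine up to constants the worst-case risk of KPLS under the best tolerance. It exceeds the minimax risk by a power of the sample size $N$, and its exponent changes form at $s=1/\sqrt2$. We also determine the best worst-case risk of monotone rules that see the iteration count and the last $L$ residual norms. They reach the minimax rate if and only if $L$ is at least of order $N^{s/((1+2s)(2r+s))}$. The lower bounds come from learning problems, depending on $N$, on which KPLS follows a prescribed convergence curve despite random design and noise.

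**Keywords** Learning theory · Kernel partial least squares · Discrepancy principle · Lower bounds · Jacobi matrices

**Mathematics Subject Classification** 68T05 · 62G08 · 65F10

## 1 Introduction

*Kernel partial least squares* (KPLS) [15] fits a regression function on a growing sequence of data dependent subspaces. Let $K$ be a Mercer kernel on a compact metric space $\mathscr X$, with reproducing kernel Hilbert space $(\mathscr H_K,\|\cdot\|_K)$. For a sample $D=\{(x_i,y_i)\}_{i=1}^N$, put
$$f_{K,D}=\frac1N\sum_{i=1}^Ny_iK(\cdot,x_i),\qquad Tf=\frac1N\sum_{i=1}^Nf(x_i)K(\cdot,x_i).$$
The KPLS iterate $f_m$ minimizes the mean squared training error over $\operatorname{span}\{T^jf_{K,D}:0\le j<m\}$, with $f_0=0$. It is the $m$-th conjugate gradient iterate for $Tf=f_{K,D}$, and the algorithm computes at each step the *residual*
$$R_m=\|Tf_m-f_{K,D}\|_K .$$
The *kernel minimal residual* (KMR) method minimizes $\|Tf-f_{K,D}\|_K$ over the same subspace. Its residual $\bar R_m$ satisfies
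$$\bar R_m^{-2}=\sum_{k=0}^mR_k^{-2}.\tag{1}$$

Blanchard and Krämer [2] proved that KMR has the minimax rate in probability when it is stopped by a constant tolerance on $\bar R_m$, and asked for optimal rates for KPLS. Lin and Zhou [12] obtained these, in expectation, by cross-validation. Their key step stops KPLS at the index where the residual *of KMR* crosses a threshold. Singer, Krivobokova and Munk [16] use a rule of Hanke [7] which, by (1), amounts to the same thing. Hucker and Reiß [11] study a different quantity, the training error, in a fixed design model. These works leave open whether the usual test $R_m\le\tau$ would do as well.

The closest negative results concern deterministic noise. There the discrepancy principle, with a tolerance proportional to the noise level, can fail for conjugate gradient variants that do not minimize the residual [7,8]. It is also known that $\min_{k\le m}R_k$ can be as large as $\sqrt{m+1}\,\bar R_m$ [5], and that convergence curves can be prescribed when the matrix and right-hand side are chosen freely [9,13]. These facts do not determine learning rates. In learning, the tolerance may be retuned, the spectrum is constrained, and $T$ and $f_{K,D}$ are random.

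We find the exact worst-case rate of the usual test, and of a larger class of rules that includes varying tolerances, iteration caps and moving windows. The main new ingredient is a stability theorem. Suitably prescribed convergence curves survive random sampling for polynomially many steps, although sampling moves every eigenvalue and splits the multiple ones. The matching upper bounds use orthogonal polynomial arguments from [14,7,12].

## 2 Main Results

The sample is drawn independently from a probability measure $\rho$ on $\mathscr X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $L_K$ for the integral operator of $K$, and $\mathscr N(\lambda)=\operatorname{Tr}((L_K+\lambda)^{-1}L_K)$.

Throughout, $r\ge1/2$, $0<s<1$ and $\kappa,M,B,C_0>0$ are fixed. Let $\mathscr P$ be the class of problems $(\mathscr X,K,\rho)$ such that
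$$K(x,x)\le\kappa^2,\quad |y|\le M,\quad f_\rho=L_K^rh_\rho\ \text{ with }\|h_\rho\|_\rho\le B,\quad \mathscr N(\lambda)\le C_0\lambda^{-s}\ \ \forall\lambda>0 .$$
These are the assumptions of [12], except that $s=1$ is excluded. With $\pi_M$ denoting truncation to $[-M,M]$, the worst-case risk of a stopping rule $\hat m$ is
$$\mathscr E_N(\hat m)=\sup_{\mathscr P}E\|\pi_Mf_{\hat m}-f_\rho\|_\rho^2 .$$
The minimax rate is $N^{-2r/(2r+s)}$ [4,12]. Set
$$\gamma=\frac{s}{1+2s},\qquad \lambda_*=N^{-\frac1{2r+s}},\qquad L_*=\lambda_*^{-\gamma}.$$
Constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters. All statements are for $N$ larger than such a constant.

**Theorem 1** *Let $r\ge1/2$, $0<s<1$ and $m_\tau=\min\{m\ge0:R_m\le\tau\}$. Then $\inf_{\tau\ge0}\mathscr E_N(m_\tau)\asymp N^{-\alpha}$, where*
$$\alpha=\begin{cases}\dfrac{2r}{2r+s/(1-\gamma)},& 0<s\le1/\sqrt2,\\[3mm] \dfrac{2r}{2r+s}\Big(1-\dfrac{\gamma}{2r+1}\Big),&1/\sqrt2\le s<1.\end{cases}$$
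*The lower bound remains valid if $\tau$ may depend on $K$, $\rho_X$ and $x_1,\dots,x_N$.*

Thus $\alpha<2r/(2r+s)$ always. For $s>1/\sqrt2$ we even have $\alpha<2r/(2r+1)$, the exponent that cross-validation attains without any assumption on $\mathscr N$.

**Definition 1** A *monotone rule with window $L$* is a deterministic sequence of Borel sets $\mathscr S_m\subset[0,\infty)^{\min\{L,m+1\}}$, $m\ge0$, each closed under decreasing coordinates. It stops at the first $m$ such that $R_m=0$ or $(R_j)_{\max\{0,m-L+1\}\le j\le m}\in\mathscr S_m$. The sets may depend on $N$ and on the fixed parameters.

The case $L=1$ covers every schedule of tolerances, with or without a cap on the number of iterations.

**Theorem 2** *Let $r\ge1/2$ and $0<s<1$. Uniformly in $L\ge1$, the infimum over monotone rules with window $L$ satisfies*
$$\inf_{\hat m}\mathscr E_N(\hat m)\asymp\max\Big\{N^{-\frac{2r}{2r+s}},\ (NL^s)^{-\frac{2r}{2r+s+s\gamma}}\Big\}.$$
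*In particular, the minimax rate is attainable if and only if $L\gtrsim L_*$.*

The optimal rule in our proof runs for $O(L_*)$ iterations. So a minimax optimal window must cover a fixed fraction of that iteration budget, and the sum (1) behind the analysis of [12] has no short monotone substitute. For $r=s=1/2$, the exponent is $3/5$ with the best tolerance, $8/13$ with the best schedule, and $2/3$ with a window of order $N^{1/6}$.

The lower bounds also hold without $\pi_M$, since truncation only reduces the error. They are worst-case statements in exact arithmetic. The examples depend on $N$, and have finite input spaces and input dependent noise.

## 3 From KMR Residuals to KPLS Errors

The upper bounds follow from the next theorem, which is proved at the end of this section. Its second part is a version of [12, Theorem 2] that covers every index reached before $\bar R_m$ becomes too small. The exponent $1/\gamma=2+1/s$ in its first part is known from the deterministic theory [7,19]. Put $\ell=\lfloor r\rfloor+2$ and $m(t)=(\ell+1)\lceil t^{-\gamma}\rceil$.

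**Theorem 3** *Fix $\varepsilon>0$. Let $N^{-1+\varepsilon}\le\lambda\le\lambda_*$ and $V=\lambda^{-s}/N$. There is a constant $C_1$ such that, for each problem in $\mathscr P$, the following hold with probability at least $1-1/N$.*

*(i) $\bar R_{m(t)}^2\le C_1t(t^{2r}+V)$ for all $\lambda\le t\le1$.*

*(ii) If $m=0$ or $\bar R_{m-1}^2\ge C_1\lambda V$, then $\|f_m-f_\rho\|_\rho^2\le C\big(V+\bar R_m^{4r/(2r+1)}\big)$.*

Define the measure $\nu$ by $\int\varphi\,d\nu=\langle\varphi(T)f_{K,D},f_{K,D}\rangle_K$. It has a finite number $\bar m$ of atoms. They are positive, because $f_{K,D}$ lies in the range of $T$ [12, Lemma 1].

For $m\le\bar m$, consider polynomials of degree at most $m$ with value $1$ at $0$. Among them, let $p_m$ minimize $\int p^2\sigma^{-1}d\nu(\sigma)$ and let $\bar p_m$ minimize $\int p^2d\nu$. With $q_m(\sigma)=(1-p_m(\sigma))/\sigma$,
$$f_m=q_m(T)f_{K,D},\qquad R_m^2=\int p_m^2d\nu,\qquad\bar R_m^2=\int\bar p_m^2d\nu .$$
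The zeros of $p_{\bar m}=\bar p_{\bar m}$ are the atoms of $\nu$, and the iteration is stationary from then on. The decrease of the training error from step $m$ to step $m+1$ is
$$G_m=\int(p_m^2-p_{m+1}^2)\sigma^{-1}d\nu .$$
For $v\in\{0,1\}$, let $H_k^{[v]}=\det\big(\int\sigma^{v+i+j}d\nu\big)_{0\le i,j<k}$, with $H_0^{[v]}=1$. All these quantities make sense for any finitely supported measure on $(0,\infty)$. The following facts are classical [7,17].

**Lemma 1** *Let $m<\bar m$. Then (1) holds, $\bar p_m$ is a convex combination of $p_0,\dots,p_m$, and*
$$|p_{m+1}'(0)|=\sum_{k=0}^m\frac{G_k}{\bar R_k^2},\tag{2}$$
$$R_m^2=\frac{H_m^{[0]}H_{m+1}^{[0]}}{(H_m^{[1]})^2},\qquad G_m=\frac{(H_{m+1}^{[0]})^2}{H_m^{[1]}H_{m+1}^{[1]}}.\tag{3}$$
*The zeros of $p_{m+1}$ are positive and simple. They are interlaced by those of $p_m$, and by those of $\bar p_m$.*

*Proof* The normal equations say that the $p_k$ are orthogonal for $\nu$ and the $\bar p_k$ are orthogonal for $\sigma\,d\nu$. Expanding in the $p_k$ gives $\bar p_m=\bar R_m^2\sum_{k\le m}R_k^{-2}p_k$ and (1). By the Christoffel–Darboux formula, $\sigma\bar p_m$ is a multiple of $p_m-p_{m+1}$. The usual interlacing for $p_m$ therefore implies that for $\bar p_m$.

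Next, $q_{m+1}$ is the projection of $1/\sigma$ onto the polynomials of degree at most $m$ in $L^2(\sigma\,d\nu)$. Since $\int\bar p_kd\nu=\bar R_k^2$, we get
$$G_k=\frac{(\int\bar p_kd\nu)^2}{\int\sigma\bar p_k^2d\nu},\qquad q_{m+1}=\sum_{k\le m}\frac{G_k}{\bar R_k^2}\,\bar p_k,$$
which gives (2).

Finally, the monic orthogonal polynomial of degree $m$ for $\sigma^vd\nu$ has squared norm $H_{m+1}^{[v]}/H_m^{[v]}$. By its determinant representation, for $v=0$ its value at $0$ is $\pm H_m^{[1]}/H_m^{[0]}$, and for $v=1$ its $\nu$-integral is $\pm H_{m+1}^{[0]}/H_m^{[1]}$. This gives (3). □

We shall also use that $|p_m'(0)|$ is the sum of the reciprocal zeros of $p_m$, and that between $0$ and the first zero
$$1-|p_m'(0)|\sigma\le p_m(\sigma)\le e^{-|p_m'(0)|\sigma}.$$
The same holds for $\bar p_m$.

**Lemma 2** *In the setting of Theorem 3, put $\xi=f_{K,D}-Tf_\rho$. With probability at least $1-1/N$,*
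$$\tfrac12(L_K+\lambda)\le T+\lambda\le\tfrac32(L_K+\lambda),\quad\|T-L_K\|_{HS}^2\le\frac{C\log N}N,\quad\|(L_K+\lambda)^{-1/2}\xi\|_K^2\le CV .$$

*Proof* We apply two known inequalities with $u=4\log N$.

First, let $X$ be a centered self-adjoint random operator with $\|X\|\le b$, $\|EX^2\|\le b$ and $\operatorname{Tr}EX^2\le bk$. The average of $N$ independent copies has norm at most $\sqrt{2bu/N}+bu/(3N)$, except with probability $2ku/(e^u-u-1)$ [10]. This bound is dimension free, so it extends to Hilbert–Schmidt operators by compression. Apply it to the centered version of $k_x\otimes k_x$, where $k_x=(L_K+\lambda)^{-1/2}K(\cdot,x)$, with $b=\kappa^2/\lambda$ and $k=C_0\lambda^{-s}$. This gives the first claim.

Second, let $\zeta$ be a centered Hilbert space valued variable with $\|\zeta\|\le b$ and covariance operator of norm at most $w^2$. By Talagrand's inequality [3], the average of $N$ copies has norm at most
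$$2(E\|\zeta\|^2/N)^{1/2}+w\sqrt{2u/N}+Cbu/N,$$
except with probability $e^{-u}$. This gives the second claim. For the third, take $\zeta=(y-f_\rho(x))k_x$. Then $E\|\zeta\|^2\le M^2C_0\lambda^{-s}$, $w=M$ and $b=2M\kappa/\sqrt\lambda$. □

*Proof of Theorem 3.* Work on the event of Lemma 2. Let $F_t$ be the spectral projection of $T$ onto $[0,t]$, and put $\Phi(t)=t^{2r}+V$.

*Step 1. Bounding the spectral measure.* Write $f_\rho=L_K^ah$, with $a=r-1/2$ and $\|h\|_K\le B$. We claim that $\|F_tf_\rho\|_K\le C\max\{t,\lambda_*\}^a$ for $t\ge\lambda$.

For $a\le1/2$ this follows from $L_K^{2a}\le(2T+2\lambda)^{2a}$. For $a>1/2$ we use the standard perturbation bound $\|L_K^a-T^a\|\le C\|L_K-T\|_{HS}^{\min\{a,1\}}$ (see [1]). Its right side is at most $C\lambda_*^a$, because $2r+s>2\max\{a,1\}$. This proves the claim.

Since $\lambda_*^{2r}\le V$ and $f_{K,D}=Tf_\rho+\xi$, we obtain for all $t\ge\lambda$
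$$\|(T+t)^{-1/2}\xi\|_K^2\le CV,\qquad t\|F_tf_\rho\|_K^2\le C\Phi(t),\qquad\nu[0,t]\le Ct\Phi(t).\tag{4}$$
As $2\ell>2r+1$, summing over dyadic intervals gives
$$\int\big(\min\{1,t/\sigma\}^{2\ell}+e^{-\sigma/t}\big)d\nu(\sigma)\le C_2t\Phi(t).\tag{5}$$

*Step 2. Proving (i).* Let $n=\lceil t^{-\gamma}\rceil$. The $n$-th eigenvalue of $L_K$ is at most $(2C_0/n)^{1/s}$, and $n^{-1/s}\le n^2t$. So at most $n$ eigenvalues of $T$ exceed $\Lambda=Cn^2t$.

Define a polynomial $Q$ of degree $\ell(n-1)$ by $Q(\Lambda\sin^2\vartheta)=(\sin n\vartheta/(n\sin\vartheta))^{2\ell}$. Multiply it by the factors $1-\sigma/\sigma'$, where $\sigma'$ runs over the eigenvalues of $T$ above $\Lambda$. The product has degree at most $m(t)$ and equals $1$ at $0$. On the spectrum of $T$ it is bounded by $\min\{1,Ct/\sigma\}^\ell$. Now (5) gives (i).

*Step 3. Bounding $|p_m'(0)|$.* Take $C_1\ge12C_2$, and let $m$ be as in (ii). Let $t$ be the smallest number in $[\lambda,\infty)$ with $6C_2t\Phi(t)\ge\bar R_m^2$. We show that $|p_m'(0)|\le3/t$, and may assume $m\ge1$. Whether $t=\lambda$ or $t>\lambda$,
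$$\bar R_{m-1}^2\ge6C_2t\Phi(t)\ge6\int e^{-\sigma/t}d\nu\ge2\nu[0,t].\tag{6}$$
If $m\ge2$ and $\bar\sigma_1$ is the first zero of $\bar p_{m-1}$, orthogonality gives Nemirovskii's bound [14]
$$\bar R_{m-1}^2=\int\frac{\bar p_{m-1}^2}{1-\sigma/\bar\sigma_1}d\nu\le\int_{[0,\bar\sigma_1)}\bar p_{m-1}d\nu\le\int e^{-|\bar p_{m-1}'(0)|\sigma}d\nu .$$
With (6) this yields $|\bar p_{m-1}'(0)|\le1/t$. By interlacing, the zeros $\sigma_1<\dots<\sigma_m$ of $p_m$ satisfy $\sum_{j\ge2}1/\sigma_j\le1/t$.

Hence $\tilde p=p_m/(1-\sigma/\sigma_1)$ takes values in $[0,1]$ on $[0,t]$. Also $\int\tilde p^2d\nu\ge\bar R_{m-1}^2\ge2\nu[0,t]$. From $\int p_m\tilde p\,d\nu=0$ we get
$$\sigma_1\int\tilde p^2d\nu=\int\sigma\tilde p^2d\nu\ge\frac t2\int\tilde p^2d\nu .$$
So $\sigma_1\ge t/2$, and $|p_m'(0)|\le3/t$.

*Step 4. Proving (ii).* On $[0,t/3]$, both $p_m$ and $\bar p_m$ take values in $[0,1]$, and $0\le q_m\le3/t$. The error $\Delta=f_m-f_\rho$ satisfies
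$$\Delta=q_m(T)\xi-p_m(T)f_\rho,\qquad T\Delta=\xi-p_m(T)f_{K,D}.$$
Use the first identity on the range of $F_{t/3}$ and the second on its orthogonal complement. By (4),
$$\|\Delta\|_\rho^2\le2\|(T+t)^{1/2}\Delta\|_K^2\le C\Phi(t)+C\int_{\sigma>t/3}\frac{p_m^2}\sigma d\nu .$$
Comparing the minimizer $p_m$ with $\bar p_m$ gives
$$\int_{\sigma>t/3}\frac{p_m^2}\sigma d\nu\le\frac{3\bar R_m^2}t+\int_{\sigma\le t/3}\frac{1-p_m^2}\sigma d\nu\le\frac{3\bar R_m^2+6\nu[0,t]}t\le C\Phi(t).$$
Finally, $\Phi(t)\le C(V+\bar R_m^{4r/(2r+1)})$ by the choice of $t$. □

## 4 Learning Problems with Prescribed Residuals

We construct two kinds of problems. In the first, the residual stays above a certain level until KPLS has fitted the noise. In the second, it is below that level while part of the signal is still unfitted. There are two choices of parameters, one for each main theorem.

- **Case A.** $L=1$, $\theta=N^{-\alpha/(2r)}$, $\mu=\theta^{(2r+1)/(2r+1-\gamma)}$, and $n$ is the largest even integer not exceeding $\theta^{-s/(1+s)}$.
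- **Case B.** $1\le L\le c_0L_*$, $\theta=\mu=(NL^s)^{-1/(2r+s+s\gamma)}$, and $n$ is the largest even integer not exceeding $\theta^{-\gamma}$.

In both cases put $\tau_0^2=L\theta^{2r+1}$. Constants in this section do not depend on $\kappa,M,B,C_0$.

**Theorem 4** *There are $c_0,A>0$, depending only on $r$ and $s$, such that the following hold in both cases if $\kappa,M,B,C_0\ge A$.*

*(i) For some problem in $\mathscr P$, with probability $1-o(1)$,*
$$R_k>\tau_0/3\ \text{ for all }k<n,\qquad\|\pi_Mf_m-f_\rho\|_\rho\ge\theta^r/3\ \text{ for all }m\ge n .$$

*(ii) Let $k=0$ in Case A, and $0\le k<n$ in Case B. For some problem in $\mathscr P$, with probability $1-o(1)$,*
$$R_j<\tau_0/3\ \text{ for }\max\{0,k-L+1\}\le j\le k,\qquad\|\pi_Mf_m-f_\rho\|_\rho\ge\theta^r/3\ \text{ for all }m\le k .$$
*The terms $o(1)$ are uniform in $L$ and $k$.*

The proof uses a general construction, in which $n\ge1$ is arbitrary. Take target residuals $u_0\ge\dots\ge u_{n-1}>0$ and target decrements $0<g_0\le\dots\le g_{n-1}$. Define $b_1,\dots,b_{2n-1}$ by
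$$b_{2k+1}=e^{-(2k+1)/n}\frac{u_k}{\sqrt{g_k}},\qquad b_{2k+2}=e^{-(2k+2)/n}\frac{u_{k+1}}{\sqrt{g_k}} .$$
Let $J$ be the symmetric tridiagonal matrix of order $2n$ with zero diagonal and off-diagonal entries $b_j$. Its eigenvalues are $\pm\omega_i$, with $0<\omega_1<\dots<\omega_n$. Put $t_i=\omega_i^2$, and let $\nu_0=\sum_iw_i\delta_{t_i}$ be the spectral measure of $J^2$ at the vector $u_0e_1$.

Encoding a convergence curve in a tridiagonal matrix is classical [9,13]. We have added the exponential factors, which ensure $b_{j+1}\le e^{-1/n}b_j$ and thereby keep the eigenvalues apart. The following proposition is proved in the appendix.

**Proposition 1** *(a) For $0\le k<n$,*
$$R_k(\nu_0)=e^{-k/n}u_k,\qquad g_k\le G_k(\nu_0)\le e^2g_k,\qquad t_{n-k}\le4u_k^2/g_k .$$

*(b) For $i<n$, $\ \omega_{i+1}-\omega_i\ge\frac1{4n}\max\{\omega_i,b_{2n-1}\}$.*

*(c) Let $\chi(t)=\prod_i(t-t_i)$, and let $z_i$ be the last entry of a unit eigenvector for $\omega_i$. Then $\sum_iz_i^2\le1$, and $t_iw_i\chi'(t_i)^2z_i^2$ is positive and independent of $i$. If $n\ge2$ and $b_{n+1}\le e\,b_{2n-1}$, then $z_i^2\asymp1/n$ whenever $\omega_i\le b_{2n-1}$.*

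We now turn $\nu_0$ into a learning problem. Given $\mu\ge0$ and $d\ge1$, call the index $i$ *noisy* if $t_i\le\mu$ and *clean* otherwise. Let $\mathscr X$ be a disjoint union of sets $\mathscr X_i$ of sizes
$$d_i=1\ \text{ for clean }i,\qquad d_i=\lceil Nw_i/t_i+d\rceil\ \text{ for noisy }i .$$
Put $\sigma_x=t_i$ for $x\in\mathscr X_i$. Let $\rho_X$ be the average of the probability measure proportional to $\sigma_x$, the uniform measure on the clean points, and the uniform measure on the noisy points. An empty set is left out of this average. Define
$$K(x,x')=\mathbf 1_{\{x=x'\}}\,\sigma_x/\rho_X(x).$$
At a clean point $x\in\mathscr X_i$, let $y=(w_i/(t_i\rho_X(x)))^{1/2}$. At a noisy one, let $y=\pm(Nw_i/(t_id_i))^{1/2}$ with equal probabilities, so that $|y|\le1$ there. Then $L_K$ is multiplication by $\sigma_x$, and
$$K(x,x)\le3\operatorname{Tr}L_K,\qquad\|f_\rho\|_\rho^2=\int_{\sigma>\mu}\frac{d\nu_0}\sigma,\qquad\|h_\rho\|_\rho^2=\int_{\sigma>\mu}\frac{d\nu_0}{\sigma^{2r+1}}.\tag{7}$$
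The problem belongs to $\mathscr P$, for a large enough $A$, as soon as
$$\|h_\rho\|_\rho\le C,\qquad\#\{x:\sigma_x\ge t\}\le Ct^{-s}\quad\forall t>0.\tag{8}$$
Indeed, since $s<1$, (8) bounds $\operatorname{Tr}L_K$ and $\sup_tt^s\mathscr N(t)$, and hence also $K$, $\|f_\rho\|_K$ and $|y|$.

Let $d_*$ be the number of noisy points, and put $\beta=n\sqrt\mu/b_{2n-1}$. By Proposition 1(b), there are at most $1+4\beta$ noisy indices. Let $N_x$ be the number of sample inputs equal to $x$. The stability result, also proved in the appendix, is as follows.

**Proposition 2** *Fix $\varepsilon>0$ and let $n^4\le N^{1-\varepsilon}$. Suppose that either $\mu=0$, or*
$$b_{n+1}\le e\,b_{2n-1},\qquad1\le\beta\le n/2,\qquad\beta/d\le N^{-\varepsilon},\qquad\beta^4d_*\le N^{1-\varepsilon}.$$
*Then, with probability $1-o(1)$, all the ratios*
$$\frac{N_x}{N\rho_X(x)}\ \ (x\in\mathscr X),\qquad\frac{\int\sigma^{-1}d\nu}{\int\sigma^{-1}d\nu_0},\qquad\frac{R_k(\nu)}{R_k(\nu_0)},\quad\frac{G_k(\nu)}{G_k(\nu_0)}\ \ (0\le k<n)$$
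*are $1+o(1)$. The terms $o(1)$ depend only on $N$ and $\varepsilon$.*

On this event, the empirical norm $\|\cdot\|_D$ equals $(1+o(1))\|\cdot\|_\rho$ for all functions on $\mathscr X$. Let $\bar y(x)$ be the mean of the outputs observed at $x$. Then $T\bar y=f_{K,D}$, so
$$\|\bar y-f_m\|_D^2=\sum_{m\le k<\bar m}G_k(\nu),\qquad\|\bar y\|_D^2=\int\sigma^{-1}d\nu.\tag{9}$$

*Proof of Theorem 4.* Put $\lambda=L\theta/n$ and $\psi(t)=\max\{t^\gamma,1/n\}$, and let $c_0\le1/4$.

*Step 1. Checking the parameters.* In Case A, $\lambda\asymp\theta^{1/(1-\gamma)}\asymp n^{-1/\gamma}$ and $\mu/\lambda\asymp n^{2r/(2r+1-\gamma)}$. In Case B,
$$\lambda/\mu=L/n\le2L\theta^\gamma=2(L/L_*)^{(2r+s)/(2r+s+s\gamma)} .$$
It follows in both cases that $n\ge N^c$ and
$$\lambda\le n^{-1/\gamma},\qquad\frac1n\le\frac\lambda\mu\le2\sqrt{c_0},\qquad\max\{\mu,\lambda_*\}\le\theta\le n^{-1-1/s},\qquad\tau_0^2\psi(\mu)\le\mu^{2r+1}.\tag{10}$$
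We also claim that
$$N\tau_0^2\psi(t)\le Ct^{1-s}\quad(\lambda\le t\le\mu),\qquad\mu^{-s}\le CN\theta^{2r}.\tag{11}$$
Note that $\gamma\le1-s$ exactly when $s\le1/\sqrt2$.

In Case B, and in Case A with $s\le1/\sqrt2$, we have $N\theta^{2r}\asymp\lambda^{-s}$. Hence $N\tau_0^2\psi(\lambda)=N\theta^{2r}\lambda\asymp\lambda^{1-s}$. Moreover $\psi(t)/t^{1-s}$ is nonincreasing on $[\lambda,\mu]$, which gives (11).

In Case A with $s>1/\sqrt2$, we have $\mu=\lambda_*$. Then $N\tau_0^2=\mu^{1-s-\gamma}\le t^{1-s-\gamma}$ and $\psi(t)\le Ct^\gamma$ on $[\lambda,\mu]$. Also $\mu^{-s}=N\mu^{2r}$, so (11) holds again.

*Step 2. Constructing the problem for (i).* Take $u_k=\tau_0$ for all $k<n$, and
$$g_k=\tau_0^2(k+1)^{1/s}\quad(k<n/2),\qquad g_k=\frac{\theta^{2r}}n=\frac{\tau_0^2}{n^2\lambda}\quad(k\ge n/2).$$
The last value is at least $\tau_0^2n^{1/s}$ by (10), so $(g_k)$ is nondecreasing. For $j>n$ we have $b_j=e^{-j/n}n\sqrt\lambda$. Thus $b_{n+1}\le e\,b_{2n-1}$ and $1\le\beta\asymp\sqrt{\mu/\lambda}\le\sqrt n$. Take $d=\mu^{-s}/\beta$.

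For the measure $\nu_0$, Proposition 1(a) and (1) give
$$t_{n-k}\le4(k+1)^{-1/s},\qquad\frac{\theta^{2r}}2\le\int\frac{d\nu_0}\sigma\le e^2\theta^{2r},\qquad k+1\le\frac{\tau_0^2}{\bar R_k^2}\le e^2(k+1).\tag{12}$$
By (2), $1/t_1\le|p_n'(0)|\le e^4/\lambda$, and $|p_k'(0)|\le e^4k^{1/\gamma}$ for $k\le n/2$.

For $1\le k\le n/2$, the convex combination $\bar p_k$ is therefore at least $1/2$ on $[0,k^{-1/\gamma}/(2e^4)]$. So this interval has mass at most $4\bar R_k^2\le4\tau_0^2/k$. As the total mass is $\tau_0^2$, we obtain $\nu_0[0,t]\le C\tau_0^2\psi(t)$ for all $t>0$. Summing over dyadic intervals gives
$$\int_{\sigma\ge t}\sigma^{-a}d\nu_0\le C\tau_0^2\psi(t)t^{-a},\qquad a\ge1.\tag{13}$$
By (7), (10) and (13), $\|h_\rho\|_\rho\le C$. If $c_0$ is small enough, then also
$$\|f_\rho\|_\rho^2\le C\theta^{2r}(\lambda/\mu)^{1-\gamma}\le\theta^{2r}/16.\tag{14}$$

For $t>\mu$, the counting bound in (8) follows from (12). For $e^{-4}\lambda\le t\le\mu$, (11)–(13) give
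$$\#\{x:\sigma_x\ge t\}\le\#\{i:t_i\ge t\}+N\int_{\sigma\ge t}\frac{d\nu_0}\sigma+5\beta d\le Ct^{-s}.$$
There are no eigenvalues below $e^{-4}\lambda$. So (8) holds, and the problem belongs to $\mathscr P$.

*Step 3. Proving (i).* By (11) and (12), $d_*\le CN\theta^{2r}$. By (10) and $2r\ge1$,
$$n^4\le N^{4s/(1+s)^2},\qquad\frac\beta d\le Cn\theta^s\le Cn^{-s},\qquad\frac{\beta^4d_*}N\le Cn^2\theta\le Cn^{1-1/s}.$$
Since $s<1$ and $n\ge N^c$, Proposition 2 applies. On its event, $R_k\ge(1-o(1))\tau_0/e>\tau_0/3$ for $k<n$.

For $m\ge n$, (9) gives
$$\|\bar y-f_m\|_D^2\le\int\sigma^{-1}d\nu-\sum_{k<n}G_k(\nu)=o(\theta^{2r}),$$
because the same difference vanishes for $\nu_0$. Truncation can only bring $f_m$ closer to $\bar y$. By (9), (12) and (14),
$$\|\pi_Mf_m-f_\rho\|_\rho\ge\|\bar y\|_\rho-\|f_\rho\|_\rho-o(\theta^r)\ge\big(2^{-1/2}-\tfrac14-o(1)\big)\theta^r .$$

*Step 4. Proving (ii).* Use the construction with length $k+1$, no noisy points, and
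$$u_j=\begin{cases}\frac{\tau_0}4\sqrt{n/L},&j\le k-L,\\ \frac{\tau_0}4,&j>k-L,\end{cases}\qquad g_j=\begin{cases}\theta^{2r}/n,&j<k,\\ \theta^{2r},&j=k.\end{cases}$$
For $\nu_0$ we have $\bar R_j^{-2}\le32e^2\theta^{-2r-1}$ and $\int\sigma^{-1}d\nu_0=\sum_jG_j\le2e^2\theta^{2r}$. So (2) gives $t_1\ge c\theta$, and (7) gives $\|h_\rho\|_\rho\le C$.

The largest eigenvalue is at most $4u_0^2/g_0$. This is at most $\theta$ in Case A, and at most $n^2\theta\le n^{-1/s}$ in Case B. In either case it is at most $(k+1)^{-1/s}$, so (8) holds.

On the event of Proposition 2, $R_j\le(1+o(1))\tau_0/4$ in the stated window. Here $\bar y=f_\rho$, so (9) yields
$$(1-o(1))\theta^{2r}\le\|f_m-f_\rho\|_\rho^2\le C\theta^{2r},\qquad m\le k .$$
Finally, $\|f_m\|_K^2\le\|f_m\|_\rho^2/t_1\le C\theta^{2r-1}\le C$. Hence $\pi_Mf_m=f_m$ if $A$ is large enough. □

## 5 Proving Main Results

Replacing $(K,y)$ by $(aK,a'y)$ multiplies $f_m$ by $a'$ and $R_m$ by $a'\sqrt a$. It maps $\mathscr P$ onto the class with parameters $(\sqrt a\kappa,\,a'M,\,a'a^{-r}B,\,a^sC_0)$, and preserves both families of rules. Taking first $a$ and then $a'$ large, we may assume that all four parameters are at least $\max\{A,2\}$. In the upper bounds, the exceptional event of Theorem 3 contributes at most $4M^2/N$, which is negligible.

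*Proof of Theorem 1.*

*Step 1. The upper bound.* Let $\lambda$ and $V$ be as in Theorem 3, and put $\tau^2=A_1\lambda^{1-\gamma}V$ with a large constant $A_1$. By (1),
$$\bar R_{m-1}^2>\tau^2/m\qquad\text{for }1\le m\le m_\tau .$$
Theorem 3(i) gives $\bar R_{m(\lambda)}^2\le2C_1\lambda V$. For large $A_1$ this forces $m_\tau\le m(\lambda)$, and then $m_\tau$ satisfies the hypothesis of Theorem 3(ii). Since $\bar R_{m_\tau}\le\tau$,
$$\mathscr E_N(m_\tau)\le C\Big(V+(\lambda^{1-\gamma}V)^{\frac{2r}{2r+1}}\Big).$$
For $s\le1/\sqrt2$, take $\lambda=N^{-1/(2r(1-\gamma)+s)}$. This is admissible because $s>\gamma$, and both terms equal $N^{-\alpha}$. For $s\ge1/\sqrt2$, take $\lambda=\lambda_*$. The second term then dominates and equals $N^{-\alpha}$.

*Step 2. The lower bound.* Apply Theorem 4 in Case A, where $\theta^{2r}=N^{-\alpha}$. If $\tau\le\tau_0/3$, then $m_\tau\ge n$ on the event in (i). If $\tau>\tau_0/3$, then $m_\tau=0$ on the event in (ii). Either way $\mathscr E_N(m_\tau)\ge cN^{-\alpha}$.

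Now let $\tau$ depend on $K$, $\rho_X$ and the inputs. When building the problem in (i), add one clean point $x_0$ with $\sigma_{x_0}=\theta$ and $y=0$. It carries no mass of $\nu$, and the proof of (i) is unaffected.

With the same $K$ and $\rho_X$, consider also the noiseless problem whose regression function is supported at $x_0$ and has $\|f_\rho\|_\rho=\theta^r/4$. It satisfies (8), and $R_0=(1+o(1))\tau_0/4$ with probability $1-o(1)$.

The tolerance has the same law in the two problems, and one of the events $\{\tau\le\tau_0/3\}$ and $\{\tau>\tau_0/3\}$ has probability at least $1/2$. The corresponding problem has risk at least $c\theta^{2r}$. □

*Proof of Theorem 2.*

*Step 1. The upper bound.* A longer window can imitate a shorter one, so assume $L\le L_*$. Put $\theta=(NL^s)^{-1/(2r+s+s\gamma)}$ and $\lambda=L\theta^{1+\gamma}$. Then $V=\theta^{2r}$, $L\le\theta^{-\gamma}$, and
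$$N^{-(1+\gamma)/(2r+s+s\gamma)}\le\lambda\le\lambda_*\le\theta .$$
Since $1+\gamma<2r+s$, Theorem 3 applies. Stop at the first $m$ for which
$$\sum_{\max\{0,m-L+1\}\le j\le m}R_j^{-2}\ge\frac1{A_1\theta^{2r+1}}\qquad\text{or}\qquad m=m(\theta),$$
where $0^{-2}=\infty$. This rule is monotone with window $L$. At the stopping index, $\bar R_m^2\le C\theta^{2r+1}$, by (1) or by Theorem 3(i).

If $m\ge1$, the indices $0,\dots,m-1$ are covered by $\lceil m/L\rceil\le C\theta^{-\gamma}/L$ windows at which the rule did not stop. So $\bar R_{m-1}^2\ge cA_1\lambda V$. For large $A_1$, Theorem 3(ii) bounds the risk by $C\theta^{2r}$.

*Step 2. The lower bound for $L\le c_0L_*$.* Apply Theorem 4 in Case B. Suppose that the constant vector with entries $\tau_0/3$ lies in $\mathscr S_k$ for some $k<n$. By monotonicity, the rule stops at some $m\le k$ on the event in (ii).

Otherwise, no $\mathscr S_k$ with $k<n$ contains a vector whose entries all exceed $\tau_0/3$. The rule then stops at some $m\ge n$ on the event in (i). Either way its risk is at least $c\theta^{2r}$.

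*Step 3. The lower bound for $L>c_0L_*$.* The claimed rate is now of order $\lambda_*^{2r}$, and the standard minimax argument applies. Take the uniform measure on $d=\lceil\lambda_*^{-s}\rceil$ points, $K=d\lambda_*\mathbf 1_{\{x=x'\}}$, and outputs in $\{-1,1\}$ with conditional means $\pm\lambda_*^r/4$. All $2^d$ sign choices give problems in $\mathscr P$. Sample laws that differ in one sign have Kullback–Leibler divergence at most $3/16$. Assouad's lemma [18] gives the lower bound $c\lambda_*^{2r}$ for every estimator. □

## 6 Appendix

*Proof of Proposition 1.* (a) On the odd coordinates, $J^2$ acts as $U^TU$, where $U$ is upper bidiagonal with $U_{ll}=b_{2l-1}$ and $U_{l,l+1}=b_{2l}$. The monic orthogonal polynomial of degree $k$ for $\nu_0$ is the characteristic polynomial of the leading $k\times k$ block of $U^TU$. Its value at $0$ is $\pm\prod_{l\le k}b_{2l-1}^2$, and for $k<n$ its norm is $u_0\prod_{l\le k}b_{2l-1}b_{2l}$. Hence, using (3),
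$$R_k=u_0\prod_{l\le k}\frac{b_{2l}}{b_{2l-1}}=e^{-k/n}u_k,\qquad G_k=\frac{R_k^2}{b_{2k+1}^2}=e^{(2k+2)/n}g_k .$$
Deleting the first $k$ rows of $U$ leaves a matrix of norm at most $2b_{2k+1}$. So $\omega_{n-k}\le2b_{2k+1}$.

(b) The commutator and energy identities used here and in (c) are familiar from the spectral theory of Jacobi operators [6]. Write $J=S+S^T$, where $(Sv)_j=b_jv_{j+1}$. Choose a unit vector $v$ with $v_1=0$ in the span of the eigenvectors for $\omega_i$ and $\omega_{i+1}$. Since $S-S^T$ is antisymmetric,
$$\|Sv\|^2-\|S^Tv\|^2=\langle(S-S^T)v,(J-\omega_i)v\rangle\le(\|Sv\|+\|S^Tv\|)(\omega_{i+1}-\omega_i).$$
From $v_1=0$ and $b_{j+1}\le e^{-1/n}b_j$ we get $\|S^Tv\|\le e^{-1/n}\|Sv\|$. Thus $\omega_{i+1}-\omega_i\ge\|Sv\|/(2n)$. Finally, $\|Sv\|\ge b_{2n-1}$ and $2\|Sv\|\ge\|Jv\|\ge\omega_i$.

(c) Orthonormality gives $\sum_iz_i^2\le1$. Let $v$ be a unit eigenvector for $\omega=\omega_i$, so that $w_i=2u_0^2v_1^2$. The $(1,2n)$ entry of $(\zeta-J)^{-1}$ is $\prod_jb_j/\chi(\zeta^2)$. Its residue at $\omega$ gives $2\omega\chi'(t_i)v_1z_i=\prod_jb_j$. So $t_iw_i\chi'(t_i)^2z_i^2=\frac12u_0^2\prod_jb_j^2$.

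Now suppose $\omega\le b_{2n-1}$, and put
$$Q_j=v_j^2+v_{j+1}^2-\frac\omega{b_j}v_jv_{j+1},\qquad1\le j\le2n-1 .$$
Then $\frac12\le\sum_jQ_j\le3$ and $v_j^2\le(1+\omega^2/(3b_j^2))Q_j$. The eigenvalue equation gives $Q_{2n-1}=z_i^2$ and
$$b_{j-1}^2Q_{j-1}=b_j^2Q_j+(b_{j-1}^2-b_j^2)v_j^2 .$$
Consequently
$$Q_{j-1}\le Q_j\Big(1+\frac{\omega^2}3\big(b_j^{-2}-b_{j-1}^{-2}\big)\Big),$$
so $Q_j\le e^{1/3}z_i^2$ for all $j$. Also, $b_j^2Q_j$ is nonincreasing, so $Q_j\ge e^{-2}z_i^2$ for $j>n$. Summing these bounds gives $z_i^2\asymp1/n$. □

*Proof of Proposition 2.* If $\mu=0$, all terms involving noisy indices are absent.

*Step 1. Describing the empirical measure.* Put $\eta_x=N_x/(N\rho_X(x))-1$. At a noisy point, let $Z_x$ be the sum of the observed signs divided by $\sqrt{N_x}$, with $Z_x=1$ if $N_x=0$. The functions $K(\cdot,x)$ are orthogonal eigenfunctions of $T$. A direct computation shows that $x\in\mathscr X_i$ contributes to $\nu$ an atom at $t_i(1+\eta_x)$ of mass
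$$w_i(1+\eta_x)^2\ \text{ if }i\text{ is clean},\qquad\frac{w_i}{d_i}(1+\eta_x)Z_x^2\ \text{ if }i\text{ is noisy}.$$

For noisy $i$, put $\Delta_i=d_i^{-1}\sum_{x\in\mathscr X_i}(Z_x^2-1)$. Given the inputs, the variables $Z_x^2-1$ are independent, centered and uniformly subexponential. Hence
$$E\big[e^{q\Delta_i}\mid x_1,\dots,x_N\big]\le e^{Cq^2/d},\qquad|q|\le cd.\tag{15}$$
Let $\epsilon_1=C\sqrt{n\log N/N}$ and $\epsilon_2=C\sqrt{d_*\log N/N}$. By Chernoff bounds, there is an event $\Omega$ of probability $1-o(1)$ on which
$$|\eta_x|\le\epsilon_1\ \text{ at clean points},\qquad|\eta_x|\le\epsilon_2\ \text{ at noisy points},\qquad\max_i\Delta_i^2\le C\log N/d .$$
By assumption, $n^3\epsilon_1^2$, $\beta^2\epsilon_2$ and $\beta/d$ are $O(N^{-\varepsilon/3})$. The claims about $N_x$ and $\int\sigma^{-1}d\nu$ follow.

By (3), it remains to prove $H_k^{[v]}(\nu)=(1+o(1))H_k^{[v]}(\nu_0)$ for all $k\le n$ and $v\in\{0,1\}$. Fix $v$. Proposition 1(b) gives, for $j\ne i$,
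$$\frac{\max\{t_i,t_j\}}{|t_i-t_j|}\le\frac{5n}{|i-j|},\qquad\text{and, for noisy }i,\qquad\frac{t_i}{|t_i-t_j|}\le\frac{\omega_i}{|\omega_i-\omega_j|}\le\frac{4\beta}{|i-j|}.\tag{16}$$

*Step 2. Moving the atoms and changing their masses.* Put $\eta_i=\eta_x$ if $\mathscr X_i=\{x\}$ is clean, and $\eta_i=0$ if $i$ is noisy. Let $\tilde t_i=t_i(1+\eta_i)$, and let $\tilde w_i$ be the total mass that $\mathscr X_i$ contributes to $\sigma^vd\nu$. On $\Omega$,
$$\frac{\tilde w_i}{t_i^vw_i}=\begin{cases}(1+\eta_i)^{2+v},&i\text{ clean},\\(1+O(\epsilon_2))(1+\Delta_i),&i\text{ noisy},\end{cases}\qquad\frac{\tilde t_i-\tilde t_j}{t_i-t_j}=1+O\Big(\frac{n\epsilon_1}{|i-j|}\Big).\tag{17}$$
By Heine's formula [17], the $k$-th Hankel determinant of $\tilde\nu=\sum_i\tilde w_i\delta_{\tilde t_i}$ is
$$\tilde H_k=\sum_{|S|=k}\ \prod_{i\in S}\tilde w_i\prod_{i<j\in S}(\tilde t_i-\tilde t_j)^2 ,$$
and $H_k^{[v]}(\nu_0)$ has the analogous expansion. On $\Omega$, the ratio of corresponding terms is $\exp(Y_S+o(1))$, where
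$$Y_S=\sum_{i\in S\text{ noisy}}\Delta_i+\sum_{i\in S\text{ clean}}\eta_i\Big(2+v+\sum_{j\in S\setminus\{i\}}\frac{2t_i}{t_i-t_j}\Big).$$
Indeed, by (17) the remainder in the logarithm is $O(n^3\epsilon_1^2+\beta\epsilon_2+\beta\log N/d)$, uniformly in $S$. Thus $\tilde H_k/H_k^{[v]}(\nu_0)=(1+o(1))X_k$, where $X_k$ is a convex combination of the $e^{Y_S}$ with deterministic weights.

We estimate $X_k$ on the whole probability space. By (16), and since $\rho_X(x)\ge1/(3n)$ at clean points, the second sum in $Y_S$ is a centered average of $N$ independent variables bounded by $Cn^2\log N$. Conditioning on the inputs, (15) and Hoeffding's lemma give, for $q=\pm\log^2N$,
$$Ee^{qY_S}\le\exp\Big\{Cq^2\Big(\frac\beta d+\frac{n^4\log^2N}N\Big)\Big\}\le2 .$$
By convexity, $EX_k^q\le2$ for both signs of $q$. So $|\log X_k|\le3/\log N$, except with probability $4N^{-3}$. A union bound over $k$ shows that, with probability $1-o(1)$, $\tilde H_k=(1+o(1))H_k^{[v]}(\nu_0)$ for all $k\le n$.

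*Step 3. Splitting the multiple eigenvalues.* Work on $\Omega$. Let $l_1,\dots,l_n$ be the Lagrange polynomials for the nodes $\tilde t_j$, and put $\tilde\chi(t)=\prod_j(t-\tilde t_j)$. The entries of $\phi=(l_j/\sqrt{\tilde w_j})_{j\le n}$ form an orthonormal basis of $L^2(\tilde\nu)$.

Fix a noisy $i$ and a number $t$ with $|t-t_i|\le\epsilon_2t_i$. By (16) and (17),
$$l_i(t)=\prod_{j\ne i}\Big(1+\frac{t-t_i}{t_i-\tilde t_j}\Big)=1+O(\epsilon_2\beta\log N).$$
For $j\ne i$ we have
$$l_j(t)=l_i(t)\,\frac{t-t_i}{t-\tilde t_j}\,\frac{\tilde\chi'(t_i)}{\tilde\chi'(\tilde t_j)} .$$
By (17), $\tilde w_j\tilde\chi'(\tilde t_j)^2\asymp t_j^vw_j\chi'(t_j)^2$ for every $j$. Also $\omega_i\le\beta b_{2n-1}/n\le b_{2n-1}/2$. Proposition 1(c) therefore gives
$$\frac{\tilde w_i}{\tilde w_j}\,l_j(t)^2\le C\epsilon_2^2\,\frac{t_i^{1+v}t_j^{1-v}}{(t_i-t_j)^2}\,\frac{z_j^2}{z_i^2}\le C\epsilon_2^2\,\frac{\omega_i^2}{(\omega_i-\omega_j)^2}\,nz_j^2 .$$
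If $\omega_j\le b_{2n-1}$, then $nz_j^2\le C$, and the right side is at most $C\epsilon_2^2\beta^2/(i-j)^2$. For the other $j$ we have $\omega_i/(\omega_j-\omega_i)\le2\beta/n$, so together they contribute at most $C\epsilon_2^2\beta^2/n$. Hence
$$\big\|\sqrt{\tilde w_i}\,\phi(t)-e_i\big\|\le C\epsilon_2\beta\log N.\tag{18}$$

Consider the Gram matrix $\Gamma=\int\phi\phi^T\sigma^vd\nu$. A clean index contributes exactly $e_ie_i^T$. A noisy index contributes an average of matrices $\tilde w_i\phi(t)\phi(t)^T$, which by (18) is within $C\epsilon_2\beta\log N$ of $e_ie_i^T$ in trace norm. There are at most $5\beta$ noisy indices, so $\Gamma-I$ has trace norm $O(\epsilon_2\beta^2\log N)=o(1)$.

The ratio $H_k^{[v]}(\nu)/\tilde H_k$ is the determinant of the compression of $\Gamma$ to the polynomials of degree less than $k$. It is therefore $1+o(1)$, uniformly in $k\le n$. Together with Step 2, this proves the proposition. □
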